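# The Exact Fronthaul Cost of Active User Detection in Overloaded Cloud-RAN

Claude

*Autonomous unpublished manuscript*

**Abstract**—In an uplink cloud radio access network (C-RAN), compressive sensing finds $s$ active users from a fronthaul load nearly linear in $s$, provided that the cloud knows every channel. We determine the load when no channel is known and the active users outnumber the $L$ signature symbols. Let there be $N$ users, i.i.d. Rayleigh fading, and $\beta$ nats of fronthaul per received sample. We prove that, to first order, reliable detection requires exactly $2(s/L)^2\ln(N/s)/\psi(\beta)$ antennas, where $\psi$ is the least concave majorant of $(1-e^{-\beta})^2$. This holds whenever $s/L$ exceeds a polylogarithmic factor, $N/s\to\infty$ and $s\ln(N/s)=o(L^2)$. The converse covers *all* signatures, *all* transmit powers and *all* fronthaul protocols, including interactive ones. Consequently, each bit of activity information costs at least $4.91\,s/L$ fronthaul bits, and plain vector quantization at $1.81$ bits per complex sample attains this cost. The main tool is a new sharp entropy inequality for families of Gaussian quadratic forms.

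**Index Terms**—Cloud radio access network, distributed fronthaul compression, active user detection, massive random access, converse.

## I. Introduction

A C-RAN moves detection from the remote radio heads (RRHs) to a pool of baseband units (BBU), so the fronthaul limits what the detector sees. Under machine-type traffic, only $s$ out of $N$ users transmit at a time. Rao and Lau [1] exploited this sparsity through local random projections. They showed that $O(s\log^6N)$ measurements in total suffice to detect the active users, and they posed the question of how much fronthaul a given performance target requires. Their BBU knows the channel of every user, including the silent ones. In massive access, however, channels can usually be estimated only after the active users have been found.

Without channel knowledge, the known results fall into three groups. First, Fengler, Haghighatshoar, Jung and Caire [2] showed that the sample covariance of a large array identifies nearly $L^2$ active users from signatures of length $L$. Their receiver sees unquantized samples. Second, Utkovski *et al.* [3] compared central and local activity detection over a finite fronthaul numerically, and [4]–[6] gave achievable rates when channel estimates must share the fronthaul with the data. The constant-gap converse in [7] assumes known channels. Third, the theory of distributed estimation [8]–[10] bounds communication costs in order of magnitude for a fixed statistical model, and [11] obtains a sharp constant for a single correlation. To our knowledge, the fronthaul cost of activity detection with $s\gg L$ has not been determined even in order of magnitude.

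In this paper we determine this cost, including its constant. Three difficulties arise.

- **Arbitrary Signatures.** The designer chooses the statistical model. Signatures may be sparse, real, clustered or of very unequal power, so random matrix properties are unavailable in the converse.
- **Directions Shared by Many Users.** With sparse signatures, an RRH can report the energy of one symbol. This is informative about each user when all the others are known, yet it says little about the active set. A sharp converse must discount such information.
- **Nonlinear and Interactive Compression.** The activity pattern enters only through second moments. We need the exact limit on how much second-order information a given number of bits can retain.

Section II gives the model. Section III gives a simple scheme and the entropy inequality. Section IV proves that the scheme is optimal and derives the tradeoff, which Section V evaluates.

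*Notations*: Logarithms are natural. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We write $D(\cdot\|\cdot)$ for relative entropy, $\mu(f)$ for $\int f\,d\mu$, and $(\cdot)_+$ for the positive part of a number or a symmetric matrix.

## II. System Model

### A. C-RAN Topology

There are $M$ RRHs with $J$ antennas each. User $u\in\{1,\dots,N\}$ has a signature $\mathbf x_u\in\mathbb C^L$, known to all nodes. The active set $\mathcal T$ is a uniformly random set of $s$ users. Within one coherence block, antenna $l$ receives

$$\mathbf y_l=\sum_{u\in\mathcal T}h_{lu}\mathbf x_u+\mathbf n_l,\qquad l=1,\dots,MJ. \tag{1}$$

**Assumption 1** (Channel Model). The coefficients $h_{lu}$ and the entries of $\mathbf n_l$ are i.i.d. $\mathcal{CN}(0,1)$, and no node knows them.

Transmit powers and user-dependent path losses are absorbed in the signatures, which are unconstrained. Given $\mathcal T$, the vectors $\mathbf y_l$ are i.i.d. $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=\mathbf I+\sum_{u\in\mathcal T}\mathbf x_u\mathbf x_u^H$. Define the *overloading factor* and the *information per active user* as

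$$\rho=s/L,\qquad q=\ln(N/s).$$

**Assumption 2** (Overloaded Regime). We have $L\to\infty$, $s\to\infty$, $q\to\infty$ and $\rho\ge J\ln^8s$.

### B. Distributed Fronthaul Compression

**Definition 1** (Fronthaul Protocol). The RRHs send bits one at a time. The bits sent so far determine which RRH speaks next, or that the protocol stops. Each bit is a function of the earlier bits and of the speaker's received vectors. The BBU computes an estimate $\hat{\mathcal T}$ from the transcript $W$. The protocol has *rate* $\beta$ if it sends at most $B=\beta MJL$ nats in total.

This definition allows unequal links and free feedback from the BBU to all RRHs. Throughout, $\beta>0$ is fixed.

**Definition 2** (Reliable Detection). A sequence of systems is *reliable* if $\mathbb E|\hat{\mathcal T}\triangle\mathcal T|=o(s)$.

Randomized designs are covered as well, since their randomness can be fixed without increasing this expectation.

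**Definition 3** (Compression Efficiency). Let $\beta^*=1.2564\ldots$ be the positive root of $e^\beta=1+2\beta$, and let $c^*=(1-e^{-\beta^*})^2/\beta^*=0.40726\ldots$. Define

$$\psi(\beta)=\begin{cases}c^*\beta,&\beta\le\beta^*,\\ (1-e^{-\beta})^2,&\beta\ge\beta^*.\end{cases} \tag{2}$$

The function $\psi$ is the least concave majorant of $(1-e^{-\beta})^2$. Its tangent at $\beta$ has a slope $\lambda\in(0,1)$ and an intercept $\lambda_0\ge0$, and these satisfy

$$\psi(\beta)=\lambda\beta+\lambda_0,\qquad t^2\le\lambda\ln\frac1{1-t}+\lambda_0\quad(0\le t<1). \tag{3}$$

> **Challenge 1:** Detect $\mathcal T$ from quantized signals, without channel knowledge, when $s\gg L$.

## III. Quantized Active User Detection in C-RAN Systems

### A. Compression and Detection Algorithms

The scheme combines two classical components, a random spherical quantizer [12] and an energy correlator. The signatures are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I/L)$. Suppose first that $\beta\ge\beta^*$. Let $\gamma=1-e^{-\beta}$, fix $\epsilon\in(0,0.1)$, and let $M_0=\lceil2(1+3\epsilon)\rho^2q/\gamma^2\rceil$.

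*Algorithm 1 (Fronthaul Compression)*

- **Step 1** *(Codebook)*: Each antenna has its own codebook of $2^{\lfloor\beta L/\ln2\rfloor}$ independent uniform unit vectors in $\mathbb C^L$.
- **Step 2** *(Quantization)*: For antenna $l$, the RRH sends the index of the codeword $\hat{\mathbf y}_l$ that maximizes $|\hat{\mathbf y}_l^H\mathbf y_l|$.

*Algorithm 2 (Joint Detection)*

- **Step 1** *(Covariance)*: The BBU forms $\mathbf S=\frac L{M_0}\sum_{l\le M_0}\hat{\mathbf y}_l\hat{\mathbf y}_l^H$.
- **Step 2** *(Threshold)*: It outputs the users with $\mathbf x_u^H(\mathbf S-\mathbf I)\mathbf x_u>(1-\epsilon)\gamma/\rho$. If more than $2s$ users pass, it outputs the empty set.

For $\beta<\beta^*$ we use *bands*. Choose a fraction $j/k\le\beta/\beta^*$. Split the symbols into $k$ bands and the users into $k$ groups, of nearly equal sizes, and let each group transmit in its own band. Each antenna quantizes $j$ bands, assigned cyclically, at rate $\beta^*$. The two algorithms then run separately in each band.

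### B. Analysis of Active User Detection

**Theorem 1** (Achievability). *Let Assumptions 1 and 2 hold, and let $sq=o(L^2)$. If*

$$\liminf\frac{MJ\,\psi(\beta)}{2\rho^2q}>1,$$

*then the above scheme, with suitable $\epsilon$, $j$ and $k$, is reliable.*

*Proof:* See Appendix A.

### C. Characterization of the Information Retained by Compression

> **Challenge 2:** Bound the second-order information retained by an arbitrary compressor.

A fronthaul message changes the law of the whitened observation from the standard Gaussian measure $\nu$ to a posterior $\mu$, at a cost of $D(\mu\|\nu)$ nats. The message is useful to the extent that it shifts the means of certain quadratic forms. The next theorem bounds this shift.

**Theorem 2** (Entropy Inequality for Quadratic Forms). *Let $\{\mathbf A_u\}$ be a finite family of real symmetric $n\times n$ matrices such that*

$$\sum_u\mathbf A_u^2\preceq\mathbf I,\qquad \big[\operatorname{tr}(\mathbf A_u\mathbf A_v)\big]_{u,v}\preceq\eta\mathbf I, \tag{4}$$

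*where $n\to\infty$ and $\eta^{1/4}\ln n\to0$. Let $\nu=\mathcal N(\mathbf 0,\mathbf I_n)$ and $S_u(\mathbf w)=\mathbf w^T\mathbf A_u\mathbf w-\operatorname{tr}\mathbf A_u$, and let $\lambda,\lambda_0$ be as in (3). Then there is a set $\mathcal E$ with $\nu(\mathcal E)\to1$ such that every probability measure $\mu$ on $\mathcal E$ satisfies*

$$\sum_u\mu(S_u)^2\le4\lambda D(\mu\|\nu)+2\lambda_0n+o(n). \tag{5}$$

*The error terms are uniform in $\mu$ and in the family.*

*Proof:* See Appendix B.

**Remark 1** (Interpretation of Theorem 2). Quadratic forms are only sub-exponential. For such scores, the general bound of [10] is quadratic in the number of bits. Under (4), the bound becomes linear, and its constant is that of Gaussian rate-distortion quantization. The second condition in (4) excludes directions shared by many users. The converse will enforce this condition without assuming it.

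## IV. Tradeoff Analysis Between Detection Capability and Fronthaul Loading

> **Challenge 3:** Show that no signature design and no protocol improves on Theorem 1.

**Theorem 3** (Converse). *Let Assumptions 1 and 2 hold. For arbitrary signatures and arbitrary protocols of rate $\beta$, reliable detection requires*

$$\liminf\frac{MJ\,\psi(\beta)}{2\rho^2q}\ge1.$$

*Proof:* See Appendix C.

The proof compares the true system with one in which a small random fraction of the active users is silenced. The powers of the remaining users are adjusted to cancel the change along all shared directions. Describing this adjustment takes $O(1)$ nats per user, which is negligible against $q$. Reliability forces the two transcripts to be far apart, while Theorem 2 limits how far apart they can be.

**Corollary 1** (Exact Tradeoff). *Let Assumptions 1 and 2 hold, and let $sq=o(L^2)$. At rate $\beta$, the first-order thresholds for the number of antennas and for the total fronthaul load are*

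$$MJ=\frac{2\rho^2q}{\psi(\beta)},\qquad B=\frac{2\beta}{\psi(\beta)}\cdot\frac sL\cdot\ln\binom Ns. \tag{6}$$

*The factor $2\beta/\psi(\beta)$ has the minimum value $2/c^*=4.9108\ldots$, which is attained exactly when $\beta\le\beta^*$.*

*Proof:* Combine Theorems 1 and 3 with $B=\beta MJL$ and $\ln\binom Ns\sim sq$. ∎

**Remark 2** (Interpretation of Corollary 1). For a given $L$, the load grows quadratically in $s$. The nearly linear scaling of [1] therefore depends on the BBU knowing the channels. Among all rates that minimize the load, $\beta^*$ uses the fewest antennas. It equals $1.81$ bits per complex sample, whatever the values of $N$, $s$ and $L$.

**Remark 3** (What Does Not Help). The optimal scheme uses unit average signature energy, compresses each antenna separately and needs no feedback. To first order, nothing is gained from more power, power control, signature-aware quantizers, local detection or interaction. Nothing is gained from joint processing of up to $\rho/\ln^8s$ antennas per RRH either.

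**Remark 4** (Data Transmission). If the $N$ signatures are read as a common codebook, Corollary 1 gives the fronthaul cost of unsourced random access [13] with $s$ distinct messages per coherence block.

## V. Numerical Results

The table evaluates (6). It shows asymptotic values and is not a simulation.

| Bits per complex sample | $\psi$ | Antennas, relative to $\beta=\infty$ | Fronthaul bits per information bit |
|---|---|---|---|
| 0.5 | 0.141 | 7.08 | $4.91\rho$ |
| 1 | 0.282 | 3.54 | $4.91\rho$ |
| 1.81 | 0.512 | 1.95 | $4.91\rho$ |
| 3 | 0.766 | 1.31 | $5.43\rho$ |
| 4 | 0.879 | 1.14 | $6.31\rho$ |
| 10 | 0.998 | 1.00 | $13.89\rho$ |

Moving from 10 bits to $1.81$ bits per sample roughly doubles the number of antennas and divides the total load by $2.8$.

## VI. Conclusion

We have determined the first-order tradeoff between antennas and fronthaul for activity detection in an overloaded C-RAN without channel knowledge. The converse holds for all signatures and all interactive protocols.

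Several cases remain open. When $sq$ is of order $L^2$ or larger, Theorem 3 still holds, but we have no matching scheme. We have also not treated rates $\beta$ that vanish with $L$, bounded overloading factors, exact recovery of $\mathcal T$, or path losses that differ across RRHs.

## Appendix

Implicit constants may depend on $\beta$ and $\epsilon$. We use two matrix inequalities from [14, Thms. 4.1.1 and 6.1.1].

**(T1)** For fixed real $d_1\times d_2$ matrices $\mathbf F_k$ and i.i.d. standard Gaussian $g_k$,
$$\mathbb E\Big\|\sum_kg_k\mathbf F_k\Big\|\le\sqrt{2\ln(d_1+d_2)}\,\max\Big(\Big\|\sum_k\mathbf F_k\mathbf F_k^T\Big\|,\Big\|\sum_k\mathbf F_k^T\mathbf F_k\Big\|\Big)^{1/2}.$$

**(T2)** For independent centered Hermitian $d\times d$ matrices with $\|\mathbf Z_k\|\le b$ and $\|\sum_k\mathbb E\mathbf Z_k^2\|\le v$,
$$\Pr\Big(\Big\|\sum_k\mathbf Z_k\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

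### A. Proof of Theorem 1

Let $\beta\ge\beta^*$, and choose $\epsilon$ so that $M_0\le MJ$ eventually. The hypothesis $sq=o(L^2)$ gives $\rho=o(L)$ and $M_0=o(\rho L)$.

Let $\bar{\boldsymbol\Sigma}=L\boldsymbol\Sigma/\operatorname{tr}\boldsymbol\Sigma$. With probability tending to one, $\operatorname{tr}\boldsymbol\Sigma\sim s$ and $\|\bar{\boldsymbol\Sigma}-\mathbf I\|=O(\rho^{-1/2})$. The latter holds because the singular values of an $L\times s$ standard Gaussian matrix are $\sqrt s+O(\sqrt L)$ [15]. We condition on active signatures with these properties.

*1) Moments of the quantizer output.* Let $\bar{\mathbf y}=\mathbf y/\|\mathbf y\|$. A uniform unit vector $\mathbf c$ satisfies $\Pr(|\mathbf c^H\bar{\mathbf y}|^2>t)=(1-t)^{L-1}$. Hence $|\hat{\mathbf y}^H\bar{\mathbf y}|^2\to\gamma$ in probability. The component of $\hat{\mathbf y}$ orthogonal to $\bar{\mathbf y}$ is isotropic, so

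$$\bar{\mathbf S}:=\mathbb E[L\hat{\mathbf y}\hat{\mathbf y}^H]=\mathbf I+\gamma_L\big(L\,\mathbb E[\bar{\mathbf y}\bar{\mathbf y}^H]-\mathbf I\big),\qquad\gamma_L\to\gamma.$$

Let $\ell_a\in[\frac12,2]$ be the eigenvalues of $\bar{\boldsymbol\Sigma}$, and let $e_1,\dots,e_L,e'$ be i.i.d. standard exponential variables. In the eigenbasis, $\mathbb E[\bar{\mathbf y}\bar{\mathbf y}^H]$ is diagonal with entries

$$\ell_a\mathbb E\frac{e_a}{\sum_b\ell_be_b}=\ell_a\mathbb E\frac1Z,\qquad Z=\sum_b\ell_be_b+\ell_ae'.$$

We have $\mathbb EZ=L+O(1)$, $\mathbb E(Z-L)^4=O(L^2)$ and $\mathbb EZ^{-2}=O(L^{-2})$. The identity $L/Z=1-(Z-L)/L+(Z-L)^2/(LZ)$ then gives $\mathbb E[L/Z]=1+O(1/L)$. Thus

$$\|\bar{\mathbf S}-\mathbf I-\gamma_L(\bar{\boldsymbol\Sigma}-\mathbf I)\|=O(1/L). \tag{7}$$

Splitting $\hat{\mathbf y}$ along and orthogonal to $\bar{\mathbf y}$ also gives, for every fixed $\mathbf a$,

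$$\mathbb E|\mathbf a^H\hat{\mathbf y}|^4=O(\|\mathbf a\|^4/L^2). \tag{8}$$

*2) Active users.* For $u\in\mathcal T$,

$$\mathbf x_u^H(\bar{\boldsymbol\Sigma}-\mathbf I)\mathbf x_u=\frac L{\operatorname{tr}\boldsymbol\Sigma}\sum_{v\in\mathcal T}\Big(|\mathbf x_u^H\mathbf x_v|^2-\frac{\|\mathbf x_u\|^2\|\mathbf x_v\|^2}L\Big).$$

Over the random signatures, the term $v=u$ tends to one in probability. The other terms have mean zero and total variance $O(s/L^2)\to0$. By (7), the conditional mean of the test statistic is therefore $(\gamma+o(1))/\rho$ with probability tending to one. By (8), its conditional variance is $O(1/M_0)=o(\rho^{-2})$. So each active user is missed with probability $o(1)$.

*3) Inactive users.* Let $\mathbf Z_l=L\hat{\mathbf y}_l\hat{\mathbf y}_l^H-\bar{\mathbf S}$. Then $\|\mathbf Z_l\|_F\le L+O(\sqrt L)$, and (8) gives $\mathbb E\langle\mathbf Z_1,\mathbf Z_2\rangle^2=O(L^2)$. The off-diagonal terms of $\|\mathbf S-\bar{\mathbf S}\|_F^2=M_0^{-2}\sum_{l,l'}\langle\mathbf Z_l,\mathbf Z_{l'}\rangle$ thus have mean zero and total standard deviation $O(L/M_0)$. Also, $\|\bar{\mathbf S}-\mathbf I\|_F^2=O(L/\rho)=o(L^2/M_0)$. Together with (T2), this shows that with probability tending to one,

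$$\|\mathbf S-\mathbf I\|_F^2\le(1+o(1))\frac{L^2}{M_0},\qquad\|\mathbf S-\mathbf I\|=O\Big(1+\frac{L\ln L}{M_0}\Big). \tag{9}$$

An inactive signature is independent of $\mathbf S$, and $\operatorname{tr}(\mathbf S-\mathbf I)=0$. Its statistic therefore has the law of $\sum_ab_a(e_a-1)$, where the $b_a$ are the eigenvalues of $(\mathbf S-\mathbf I)/L$. Let $t=(1-\epsilon)\gamma/\rho$. On the event (9), $t\max|b_a|=o(1/M_0)$. Bernstein's inequality bounds the false alarm probability by

$$\exp\Big(-\frac{t^2}{2\sum b_a^2+2t\max|b_a|}\Big)\le\exp\big(-(1-o(1))(1-\epsilon)^2(1+3\epsilon)q\big)=o(s/N).$$

Hence there are $o(s)$ errors with probability tending to one. Since $|\hat{\mathcal T}\triangle\mathcal T|=O(s)$ always, the scheme is reliable.

*4) Rates below $\beta^*$.* With probability tending to one, each band contains $(1+o(1))s/k$ active users. Each band thus has asymptotically the same $\rho$ and $q$ as the whole system, and it is served by $(j/k+o(1))MJ$ antennas at rate $\beta^*$. Parts 1–3 apply to it. Finally, $(j/k)\psi(\beta^*)$ can be made arbitrarily close to $\psi(\beta)$. ∎

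### B. Proof of Theorem 2

For a four-index array $\mathcal X$, define the operator $\mathcal X(\mathbf Z)_{ab}=\sum_{c,d}\mathcal X_{abcd}Z_{cd}$. Let $\|\mathcal X\|_{ac|bd}$ be the spectral norm of $\mathcal X$ arranged with rows $(a,c)$ and columns $(b,d)$, and similarly for the other splittings of the indices.

*1) Splitting the quartic form.* Define

$$\mathcal G_{abcd}=\sum_u(\mathbf A_u)_{ab}(\mathbf A_u)_{cd},\qquad\Phi(\mathbf Z)=\sum_u\mathbf A_u\mathbf Z\mathbf A_u.$$

The map $\Phi$ is self-adjoint, preserves positive semidefiniteness and commutes with transposition. It is a contraction for $\|\cdot\|_F$, by the Cauchy–Schwarz inequality and (4). Choose an orthonormal eigenbasis $\{\mathbf E_j\}$ of symmetric or antisymmetric matrices, with eigenvalues $\omega_j$. Then

$$\mathcal G_{abcd}=\sum_j\omega_j(\mathbf E_j)_{ac}(\mathbf E_j)_{bd}.$$

By (4), $\|\mathcal G\|_{ab|cd}\le\eta$. Computing the row Gram matrix of the splitting $a|bcd$ from the two expressions for $\mathcal G$ gives

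$$\sum_j\omega_j^2\mathbf E_j\mathbf E_j^T=\sum_{u,v}\operatorname{tr}(\mathbf A_u\mathbf A_v)\mathbf A_u\mathbf A_v\preceq\eta\sum_u\mathbf A_u^2\preceq\eta\mathbf I. \tag{10}$$

Call $j$ *large* if $|\omega_j|>\eta^{1/4}$, and let $\Pi$ be the projection onto the span of the large $\mathbf E_j$. Define

$$\mathcal B_{abcd}=\sum_{j\text{ large}}\omega_j(\mathbf E_j)_{ac}(\mathbf E_j)_{bd},\qquad\mathcal R_{abcd}=\mathcal G_{abcd}-\mathcal B_{abcd}-\mathcal B_{abdc}.$$

The operator $\mathcal R$ is self-adjoint. We bound its norms as follows.

- By (10), each of its three terms has norm at most $\sqrt\eta$ in the splittings $a|bcd$ and $b|acd$.
- Up to permutations, the splittings $ab|cd$ and $ad|bc$ of $\mathcal B$ have the form $\sum_{j\text{ large}}\pm\omega_j\mathbf E_j\otimes\mathbf E_j$. By the Cauchy–Schwarz inequality and (10), their norms are at most $\|\sum_{j\text{ large}}|\omega_j|\mathbf E_j\mathbf E_j^T\|\le\eta^{3/4}$.
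- By construction, $\|\mathcal G-\mathcal B\|_{ac|bd}\le\eta^{1/4}$.

Since $\mathcal R$ is symmetric in $c$ and $d$, we conclude that

$$\|\mathcal R\|_{a|bcd},\ \|\mathcal R\|_{b|acd},\ \|\mathcal R\|_{ab|cd},\ \|\mathcal R\|_{ac|bd},\ \|\mathcal R\|_{ad|bc}\le3\eta^{1/4}. \tag{11}$$

*2) The set $\mathcal E$.* Let $\mathbf w,\mathbf g,\mathbf g'$ be independent with law $\nu$. Replace $\mathbf I$ by an independent copy of $\mathbf w\mathbf w^T$, using Jensen's inequality, and rotate the pair of vectors by $45^\circ$. This gives

$$\mathbb E\|\mathcal R(\mathbf w\mathbf w^T-\mathbf I)\|\le2\,\mathbb E\|\mathcal R(\mathbf g\mathbf g'^T)\|.$$

Now apply (T1) in $\mathbf g$ and then in $\mathbf g'$, as in [16]. The norms that appear are those of the splittings $a|bcd$, $ad|bc$, $ac|bd$ and $acd|b$. By (11), the expectation is $O(\eta^{1/4}\ln n)$. Moreover, (10) gives

$$\mathbb E\|\Phi(\mathbf w\mathbf w^T-\mathbf I)\|_F^2\le2\sum_j\omega_j^2\le2\eta n.$$

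Let $\chi=(\eta^{1/4}\ln n)^{1/2}$, which tends to zero. Let $\mathcal E$ be the set on which

$$\|\mathbf w\|^2\le2n,\qquad\|\Phi(\mathbf w\mathbf w^T-\mathbf I)\|_F\le\eta^{3/8}\sqrt n,\qquad\|\mathcal R(\mathbf w\mathbf w^T-\mathbf I)\|\le\chi.$$

Markov's inequality and the law of large numbers give $\nu(\mathcal E)\to1$.

*3) Reduction to the covariance.* Let $\mu$ be a probability measure on $\mathcal E$ with $D(\mu\|\nu)<\infty$. Denote its mean by $\mathbf m$, and put

$$\mathbf K=\mathbf I-\operatorname{Cov}(\mu),\qquad\mathbf C=\mu(\mathbf w\mathbf w^T-\mathbf I)=\mathbf m\mathbf m^T-\mathbf K,\qquad\boldsymbol\Gamma=\Phi(\mathbf m\mathbf m^T).$$

By convexity, $\|\Phi(\mathbf C)\|_F\le\eta^{3/8}\sqrt n$ and $\|\mathcal R(\mathbf C)\|\le\chi$. The trace norms of $\mathbf m\mathbf m^T$ and $\mathbf K$ are $O(n)$. Let

$$e(\mu)=\eta^{1/8}\big(n+\|\mathbf K\|_F^2\big)+\chi n.$$

The definition of $\mathcal R$ gives

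$$\sum_u(\mathbf m^T\mathbf A_u\mathbf m)^2=2\langle\mathbf m\mathbf m^T,\Pi\boldsymbol\Gamma\rangle+\langle\mathbf m\mathbf m^T,\mathcal R(\mathbf m\mathbf m^T)\rangle. \tag{12}$$

The last term equals $\langle\mathbf m\mathbf m^T+\mathbf K,\mathcal R(\mathbf C)\rangle+\langle\mathbf K,\mathcal R(\mathbf K)\rangle$, which is $O(e(\mu))$ by (11). For the first term, write

$$\langle\mathbf m\mathbf m^T,\Pi\boldsymbol\Gamma\rangle=\langle\mathbf K,\boldsymbol\Gamma\rangle-\langle\mathbf K,\boldsymbol\Gamma-\Pi\boldsymbol\Gamma\rangle+\langle\Pi\mathbf C,\boldsymbol\Gamma\rangle.$$

Since $\boldsymbol\Gamma=\Phi(\mathbf K)+\Phi(\mathbf C)$, we have

$$\|\boldsymbol\Gamma\|_F\le\|\mathbf K\|_F+\sqrt n,\qquad\|\boldsymbol\Gamma-\Pi\boldsymbol\Gamma\|_F\le\eta^{1/4}\|\mathbf K\|_F+\eta^{3/8}\sqrt n.$$

Also $\|\Pi\mathbf C\|_F\le\eta^{-1/4}\|\Phi(\mathbf C)\|_F\le\eta^{1/8}\sqrt n$. Hence (12) equals $2\langle\mathbf K,\boldsymbol\Gamma\rangle+O(e(\mu))$, and in particular it is $O(n+\|\mathbf K\|_F^2)$.

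Finally, $\mu(S_u)=\mathbf m^T\mathbf A_u\mathbf m-\langle\mathbf A_u,\mathbf K\rangle$ and $\sum_u\langle\mathbf A_u,\mathbf K\rangle^2\le\eta\|\mathbf K\|_F^2$. Therefore

$$\sum_u\mu(S_u)^2\le2\langle\mathbf K,\boldsymbol\Gamma\rangle+O(e(\mu)). \tag{13}$$

*4) The entropy bound.* Let $k_a<1$ be the eigenvalues of $\mathbf K$, with orthonormal eigenvectors $\mathbf f_a$. The numbers $\pi_{ab}=\sum_u(\mathbf f_a^T\mathbf A_u\mathbf f_b)^2$ are nonnegative and symmetric, and their row sums are at most one. Since $\boldsymbol\Gamma\succeq0$ and $\operatorname{tr}\boldsymbol\Gamma\le\|\mathbf m\|^2$,

$$\begin{aligned}\langle\mathbf K,\boldsymbol\Gamma\rangle&\le\lambda\|\mathbf m\|^2+\langle(\mathbf K-\lambda\mathbf I)_+,\boldsymbol\Gamma\rangle\\&\le\lambda\|\mathbf m\|^2+\sum_{a,b}\pi_{ab}(k_a-\lambda)_+(k_b)_++\eta^{3/8}n\\&\le\lambda\|\mathbf m\|^2+\sum_ak_a(k_a-\lambda)_++\eta^{3/8}n.\end{aligned}$$

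The last step uses $f(x)g(y)+f(y)g(x)\le f(x)g(x)+f(y)g(y)$ for nondecreasing $f$ and $g$.

By (3), every $k<1$ satisfies $k(k-\lambda)_+\le\lambda\big(\ln\frac1{1-k}-k\big)+\lambda_0$. A Gaussian law maximizes entropy for a given covariance, so

$$2D(\mu\|\nu)\ge\|\mathbf m\|^2+\sum_a\Big(\ln\frac1{1-k_a}-k_a\Big).$$

Substituting these bounds in (13) yields

$$\sum_u\mu(S_u)^2\le4\lambda D(\mu\|\nu)+2\lambda_0n+O(e(\mu)). \tag{14}$$

*5) Removing the error term.* We use stochastic localization [17], [18]. Draw $\mathbf w\sim\mu$, and let $\mu^t$ be its posterior given $\sqrt t\,\mathbf w+\mathbf g$. For bounded $\mathbf w$, the standard identity

$$\frac d{dt}\mathbb E\operatorname{tr}\operatorname{Cov}(\mu^t)=-\mathbb E\|\operatorname{Cov}(\mu^t)\|_F^2$$

holds. As $\operatorname{tr}\operatorname{Cov}(\mu)\le2n$, some $t\le\eta^{1/16}$ has $\mathbb E\|\operatorname{Cov}(\mu^t)\|_F^2\le2n\eta^{-1/16}$. For this $t$ we have $\mathbb Ee(\mu^t)=o(n)$, and

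$$\mathbb ED(\mu^t\|\nu)=D(\mu\|\nu)+I(\mathbf w;\sqrt t\,\mathbf w+\mathbf g)\le D(\mu\|\nu)+tn.$$

Each $\mu^t$ is supported on $\mathcal E$, and $\mu(S_u)^2\le\mathbb E\mu^t(S_u)^2$. Averaging (14) over $\mu^t$ proves (5). ∎

### C. Proof of Theorem 3

Fix $\epsilon\in(0,\frac14)$ and let $\kappa=\epsilon^2/((1-\epsilon)\rho)$. Let $P_{\mathcal T}$ be the law of $W$ given $\mathcal T$. For $\boldsymbol\theta\in[0,\infty)^N$, let $Q_{\boldsymbol\theta}$ be the law of $W$ when the antennas see i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I+\sum_u\theta_u\mathbf x_u\mathbf x_u^H)$ vectors. All estimates below are uniform in $\mathcal T$.

**Lemma 1** (Reduction to a Divergence). *Let $\boldsymbol\theta$ be generated from $\mathcal T$ and independent randomness. Suppose that it is supported on $\mathcal T$ and that its entries lie in a fixed set of size $O(1)$. Let $s_0$ be the expected number of $u\in\mathcal T$ with $\theta_u=0$. Then reliable detection implies*

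$$\mathbb ED(P_{\mathcal T}\|Q_{\boldsymbol\theta})\ge s_0q-o(sq).$$

*Proof:* A random subset of $\{1,\dots,N\}$ with mean size $r$ has entropy at most $r\ln(eN/r)$. Applied to $\hat{\mathcal T}\triangle\mathcal T$, this gives $H(\mathcal T|W)=o(sq)$. Applied to the support of $\boldsymbol\theta$, it gives $H(\boldsymbol\theta)\le(s-s_0)q+O(s)$. Now

$$\mathbb ED(P_{\mathcal T}\|Q_{\boldsymbol\theta})\ge I(\mathcal T;W|\boldsymbol\theta)\ge H(\mathcal T)-H(\boldsymbol\theta)-H(\mathcal T|W).$$

The claim follows from $H(\mathcal T)\ge sq$ and $q\to\infty$. ∎

*1) Silencing users.* Fix $\mathcal T$. For $u\in\mathcal T$, let $\mathbf v_u=\boldsymbol\Sigma^{-1/2}\mathbf x_u$ and $\tau_u=\|\mathbf v_u\|^2$. Then $\sum_u\mathbf v_u\mathbf v_u^H\preceq\mathbf I$ and $\sum_u\tau_u\le L$.

Let $p_u$ be the largest multiple of $\epsilon^3$ not exceeding $\epsilon^2/(\rho\tau_u+\epsilon)$. Then $p_u\le\epsilon$ and $p_u\tau_u\le\epsilon^2/\rho$, and Jensen's inequality gives

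$$\sum_up_u\ge\epsilon^2(1-2\epsilon)s. \tag{15}$$

From now on, $u$ and $v$ range over the active users with positive $p_u$. These users satisfy $\tau_u\le1/(\epsilon\rho)$.

Draw independent variables $\zeta_u$, equal to $-1$ with probability $p_u$ and to $p_u/(1-p_u)$ otherwise. They have mean zero and variance $\sigma_u^2=p_u/(1-p_u)$. The standardized variables $\xi_u=\zeta_u/\sigma_u$ are $O(1)$. The matrices $\mathbf B_u=\sigma_u\mathbf v_u\mathbf v_u^H/\sqrt\kappa$ satisfy

$$\sum_u\mathbf B_u^2\preceq\mathbf I,\qquad\|\mathbf B_u\|_F^2\le\frac1{\epsilon\rho}. \tag{16}$$

*2) Cancelling the shared directions.* Let $\eta=\ln^{-5}s$ and $\delta=\ln^{-1/2}s$. Let $\mathbf G=[\operatorname{tr}(\mathbf B_u\mathbf B_v)]_{u,v}$, and let $\mathbf T$ be its spectral projection for the eigenvalues above $\eta/(2J)$. By (16) and Assumption 2,

$$\sum_vT_{uv}^2=T_{uu}\le2JG_{uu}/\eta=O(\ln^{-3}s). \tag{17}$$

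Put $c_u=\sum_{v\ne u}T_{uv}\xi_v$, and define the event

$$\mathcal F:\qquad\max_u|c_u|\le\delta\quad\text{and}\qu\Big\|\sum_u\zeta_u\mathbf v_u\mathbf v_u^H\Big\|\le\delta.$$

By (17), Hoeffding's inequality and (T2), $\Pr(\mathcal F^c)\le\exp(-\Omega(\ln^2s))$.

On $\mathcal F$, draw conditionally independent $r_u\in\{-\delta,\delta\}$ with means $\sigma_uc_u$, and set

$$\theta_u=(1+\zeta_u)(1-r_u).$$

The other active users get weight one. On $\mathcal F^c$, all active users get weight one, so that $Q_{\boldsymbol\theta}=P_{\mathcal T}$. This $\boldsymbol\theta$ meets the conditions of Lemma 1, and (15) gives

$$\mathbb ED(P_{\mathcal T}\|Q_{\boldsymbol\theta})\ge\big(\epsilon^2(1-2\epsilon)-o(1)\big)sq. \tag{18}$$

After whitening by $\boldsymbol\Sigma^{-1/2}$, the covariance that defines $Q_{\boldsymbol\theta}$ is $\mathbf I+\boldsymbol\Delta$, where $\boldsymbol\Delta=\sum_u(\theta_u-1)\mathbf v_u\mathbf v_u^H$. We approximate $\boldsymbol\Delta$ by

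$$\boldsymbol\Delta_1=\sqrt\kappa\sum_u\xi_u\mathbf B_u',\qquad\mathbf B_u'=\mathbf B_u-\sum_vT_{uv}\mathbf B_v.$$

Since $\mathbf T$ is a projection, $\sum_u\mathbf B_u'^2\preceq\sum_u\mathbf B_u^2\preceq\mathbf I$. The Gram matrix of $\{\mathbf B'_u\}$ is $(\mathbf I-\mathbf T)\mathbf G$, which is bounded above by both $\mathbf G$ and $\eta\mathbf I/(2J)$.

**Lemma 2** (Accuracy of the Cancellation). *On $\mathcal F$, both $\|\boldsymbol\Delta\|$ and $\|\boldsymbol\Delta_1\|$ are $o(1)$. Moreover, $\mathbb E\|\boldsymbol\Delta_1\|_F^2\le\kappa L$ and $\mathbb E[1_{\mathcal F}\|\boldsymbol\Delta-\boldsymbol\Delta_1\|_F^2]=o(\kappa L)$.*

*Proof:* On $\mathcal F$, each of the two matrices has the form $\sum_u(\zeta_u+O(\delta))\mathbf v_u\mathbf v_u^H$. This proves the first claim, and the second follows from $\sum_u\mathbf B_u'^2\preceq\mathbf I$. For the third, expand

$$\boldsymbol\Delta-\boldsymbol\Delta_1=\sqrt\kappa\sum_uT_{uu}\xi_u\mathbf B_u-\sqrt\kappa\sum_{u\ne v}\sigma_uT_{uv}\xi_u\xi_v\mathbf B_u-\sum_u(1+\zeta_u)(r_u-\sigma_uc_u)\mathbf v_u\mathbf v_u^H.$$

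By orthogonality, the first two sums have mean square at most $2\kappa\sum_uT_{uu}\|\mathbf B_u\|_F^2$ each. Given $\boldsymbol\xi\in\mathcal F$, the third has independent centered terms, and its mean square is at most $4\delta^2\sum_u\tau_u^2=O(\delta^2L/\rho)$. All three bounds are $o(\kappa L)$. ∎

On $\mathcal F$, let $R_{\boldsymbol\xi}$ be the law of $W$ when the whitened covariance is $(\mathbf I-\boldsymbol\Delta_1)^{-1}$.

**Lemma 3** (Divergence of the Transcripts). *For every $\mathcal T$,*

$$\mathbb E[1_{\mathcal F}D(P_{\mathcal T}\|R_{\boldsymbol\xi})]\le\frac\kappa2MJL\big(\psi(\beta)+o(1)\big).$$

*Proof:* See Appendix D.

*3) Conclusion.* Let $D_a$ be the Rényi divergence of order $a=1+1/\epsilon$. Applying the Donsker–Varadhan inequality to $\epsilon^{-1}\ln(R/Q)$ gives the weak triangle inequality (cf. [19])

$$D(P\|Q)\le(1+\epsilon)D(P\|R)+D_a(R\|Q).$$

Consider centered Gaussian laws whose covariances $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$ are within $o(1)$ of $\mathbf I$ in spectral norm. Their divergence $D_a$ is a sum, over the eigenvalues of $\boldsymbol\Sigma_2^{-1}\boldsymbol\Sigma_1$, of a smooth function with a double zero at one. It is therefore $O(\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_2\|_F^2)$. By data processing, additivity and Lemma 2,

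$$\mathbb E[1_{\mathcal F}D_a(R_{\boldsymbol\xi}\|Q_{\boldsymbol\theta})]=O(MJ)\,\mathbb E\big[1_{\mathcal F}\big(\|\boldsymbol\Delta-\boldsymbol\Delta_1\|_F^2+\|\boldsymbol\Delta_1^2\|_F^2\big)\big]=o(\kappa MJL).$$

Combining this with (18) and Lemma 3 gives

$$\big(\epsilon^2(1-2\epsilon)-o(1)\big)sq\le\frac{(1+\epsilon)\epsilon^2}{2(1-\epsilon)\rho}\,MJL\big(\psi(\beta)+o(1)\big).$$

Divide by $\epsilon^2$, take the limit, and let $\epsilon\to0$. This proves Theorem 3. ∎

### D. Proof of Lemma 3

*1) Real coordinates.* Let $n=2JL$. Stack the real and imaginary parts of the whitened observations of RRH $i$, multiplied by $\sqrt2$, into $\mathbf w_i\in\mathbb R^n$. Under the true law, these vectors are i.i.d. with law $\nu$.

Let $\mathbf A_u$ be the real symmetric matrix that represents $\mathbf I_J\otimes\mathbf B'_u$. This family satisfies (4), with $\|\mathbf A_u\|_F^2=O(J/\rho)$. Since $n\le2s$ eventually, we have $\eta^{1/4}\ln n\to0$. Put

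$$h_u=\frac{\sqrt\kappa}2S_u,\qquad H_{\boldsymbol\xi}=\sum_u\xi_uh_u,\qquad V=\sum_u\nu(h_u^2)=\frac\kappa2\sum_u\|\mathbf A_u\|_F^2.$$

Then $V=J\,\mathbb E\|\boldsymbol\Delta_1\|_F^2\le\kappa n/2$. On $\mathcal F$, the log-density at one RRH of the law that defines $R_{\boldsymbol\xi}$, relative to $\nu$, is

$$H_{\boldsymbol\xi}+J\operatorname{tr}\boldsymbol\Delta_1+J\ln\det(\mathbf I-\boldsymbol\Delta_1)=H_{\boldsymbol\xi}-(1+o(1))\frac J2\|\boldsymbol\Delta_1\|_F^2. \tag{19}$$

We shrink the set $\mathcal E$ of Theorem 2 so that, on it,

$$\max_u|h_u|=O\big(\sqrt J\ln s/\rho\big),\qquad\sum_uh_u^2=V+o(\kappa n). \tag{20}$$

This keeps $\nu(\mathcal E)\to1$. The first property follows from the exponential tail of $S_u/\|\mathbf A_u\|_F$ and a union bound. The second follows from Chebyshev's inequality, because Wick's formula and (4) give

$$\operatorname{Var}\sum_uS_u^2=\sum_{u,v}\Big[8\big(\operatorname{tr}\mathbf A_u\mathbf A_v\big)^2+32\operatorname{tr}(\mathbf A_u^2\mathbf A_v^2)+16\operatorname{tr}(\mathbf A_u\mathbf A_v\mathbf A_u\mathbf A_v)\Big]=O(n).$$

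*2) One RRH.* Let $\mu=\nu(\cdot\,|\,\mathcal S)$ for a set $\mathcal S\subseteq\mathcal E$ of positive measure. We claim that

$$\mathbb E_{\boldsymbol\xi}\ln\mu(e^{H_{\boldsymbol\xi}})\ge\frac V2-\frac\kappa2\big(\lambda D(\mu\|\nu)+\lambda_0JL\big)-o(\kappa n). \tag{21}$$

First, replace the $\xi_u$ one at a time by standard Gaussian variables $g_u$, following Lindeberg's method [20]. The third derivative of $\ln\mu(e^{H_{\boldsymbol\xi}})$ in $\xi_u$ has magnitude at most $8\sup_{\mathcal E}|h_u|^3$. By (20), the total error is $O(sJ^{3/2}\ln^3s/\rho^3)$. This is $o(\kappa n)$, since $\kappa n$ is of order $sJ/\rho^2$.

Next, we use Gaussian interpolation [21]. Let $\phi(t)=\mathbb E\ln\mu(e^{\sqrt tH_{\mathbf g}})$, and let $\mu_t$ be the probability measure proportional to $e^{\sqrt tH_{\mathbf g}}\mu$. Integration by parts gives

$$\phi'(t)=\frac{\mathbb E\mu_t(H_{\mathbf g})}{2\sqrt t}=\frac12\mathbb E\sum_u\big[\mu_t(h_u^2)-\mu_t(h_u)^2\big].$$

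By Jensen's inequality, $\phi\ge0$. Hence, for $t\le1$,

$$\mathbb ED(\mu_t\|\mu)=2t\phi'(t)-\phi(t)=O(\kappa n)=o(n).$$

The density $d\mu/d\nu$ is constant on $\mathcal S$, so $D(\mu_t\|\nu)=D(\mu_t\|\mu)+D(\mu\|\nu)$. Applying Theorem 2 to $\mu_t$ now gives

$$\mathbb E\sum_u\mu_t(h_u)^2\le\kappa\big(\lambda D(\mu\|\nu)+\lambda_0JL\big)+o(\kappa n).$$

Insert this bound and (20) into $\phi'$, and integrate over $[0,1]$. This proves (21).

*3) All RRHs.* Append the $M$ bits $1\{\mathbf w_i\in\mathcal E\}$ to the transcript, which can only increase the divergence. We use the rectangle property of communication protocols: the observations that produce a given transcript form a product set $\prod_i\mathcal S_i$. This holds because, for a fixed transcript, each bit constrains only its speaker.

The posterior of the observations is thus $\prod_i\mu_i$, with $\mu_i=\nu(\cdot\,|\,\mathcal S_i)$. Each $\mathcal S_i$ lies either in $\mathcal E$ or in its complement. The sum $\sum_i\mathbb ED(\mu_i\|\nu)$ equals the entropy of the extended transcript, so

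$$\sum_i\mathbb ED(\mu_i\|\nu)\le\beta MJL+M\ln2. \tag{22}$$

With expectations over the observations only, define

$$\Psi_i(\boldsymbol\xi)=\mathbb E\big[1\{\mathbf w_i\in\mathcal E\}\ln\mu_i(e^{H_{\boldsymbol\xi}})\big]+\mathbb E\big[1\{\mathbf w_i\notin\mathcal E\}H_{\boldsymbol\xi}(\mathbf w_i)\big].$$

Jensen's inequality gives $\Psi_i(\boldsymbol\xi)\le\mathbb E\ln\mu_i(e^{H_{\boldsymbol\xi}})$. By (19), on $\mathcal F$,

$$D(P_{\mathcal T}\|R_{\boldsymbol\xi})\le(1+o(1))\frac{MJ}2\|\boldsymbol\Delta_1\|_F^2-\sum_i\Psi_i(\boldsymbol\xi). \tag{23}$$

For every $\boldsymbol\xi$ we have $|\Psi_i|=O(s)$. Since $\Pr(\mathcal F^c)$ is smaller than any power of $1/s$, it follows that $\mathbb E[1_{\mathcal F}\Psi_i]=\mathbb E\Psi_i+o(\kappa n)$. The second term of $\Psi_i$ has mean zero over $\boldsymbol\xi$. By (21) and $\nu(\mathcal E)\to1$,

$$\mathbb E[1_{\mathcal F}\Psi_i]\ge\frac V2-\frac\kappa2\big(\lambda\,\mathbb ED(\mu_i\|\nu)+\lambda_0JL\big)-o(\kappa n).$$

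Substitute this in (23). The terms $MV/2$ cancel, and (22) leaves

$$\mathbb E[1_{\mathcal F}D(P_{\mathcal T}\|R_{\boldsymbol\xi})]\le\frac\kappa2MJL\big(\lambda\beta+\lambda_0+o(1)\big).$$

By (3), this proves Lemma 3. ∎
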